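# Minimum Integral Cycle Bases Are Hard to Approximate Within Any Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cycle formulation of the periodic event scheduling problem needs an integral cycle basis, and short bases are preferred. Over the rationals and over GF(2), a minimum cycle basis can be computed in polynomial time. In 2003, Liebchen asked for the complexity of the integral case.

We prove that, unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm approximates the minimum weight of an integral cycle basis within any constant factor. Unless $\mathcal{NP}\subseteq \mathrm{BPTIME}(n^{O(\log\log\log n)})$, no such algorithm achieves the factor $c\log\log k$, where $k$ is the cyclomatic number and $c>0$ is an absolute constant. Both statements hold for simple graphs with unit weights. They remain true if arbitrary integer circulations are admitted as basis vectors. The reduction encodes the elements of a set cover instance by prime numbers, using sparse matrices of large girth whose rank drops modulo a prescribed prime.

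## 1 Introduction and Scope

In the periodic event scheduling problem of Serafini and Ukovich [21], the durations along every cycle of a constraint graph must add up to a multiple of the period. It suffices to impose this on an *integral* cycle basis, that is, on a basis from which every cycle is obtained with integer coefficients. Each basic cycle contributes one integer variable, whose range grows with the weight of the cycle.

Liebchen [14] demonstrated that the choice of the basis strongly affects solution times. He gave heuristics for finding short integral bases and left open the complexity of minimizing a linear objective over them. We study how well this minimum can be approximated.

**Related Work.** Minimum undirected and directed cycle bases can be found in polynomial time (Horton [10], Kavitha and Mehlhorn [13]), but they need not be integral (Liebchen and Rizzi [15]). Two subclasses of the integral bases are known to be hard. For strictly fundamental bases, minimization is $\mathcal{NP}$-hard (Deo et al. [6]) and APX-hard (Galbiati et al. [9]). For weakly fundamental bases it is APX-hard (Rizzi [20]).

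Rizzi also constructs a weakly fundamental basis whose weight is $O(\log|V|)$ times the total arc weight. After deleting bridges, this is an $O(\log |V|)$-approximation for the integral problem. The complexity of that problem is listed as open in the survey of Kavitha et al. [12], and again in 2026 by Riccardi and Lindner [19].

Our algebraic construction is inspired by work on network coding. Zhang, Li and Li [23] refuted the undirected multiple-unicast conjecture, and Cao [1] determined the order of the largest coding advantage. Cao uses codes in characteristic two with polynomial constraints along two families of lines, on a graph of large girth defined by shears. From [1] we take the shears, the Frobenius twist between them, and the idea of obtaining codewords from functions on a covering variety. We need every characteristic and many families of lines, and we give a different, self-contained dimension count. Our gluing step is the reflection construction of Davis [3, 4].

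**Contribution and Scope.** We show that no constant approximation factor is possible unless $\mathcal P=\mathcal{NP}$. Under a slightly stronger assumption we exclude a factor of order $\log\log k$. Liebchen suggested lattice basis reduction as a possible approach. The same lower bounds apply to it, because they hold for all bases of the cycle lattice, and even for all generating sets.

The idea is as follows. A set of cycles generates the cycle lattice if and only if it spans modulo every prime. We assign primes to the elements of a set cover instance. For each element, cheap cycles leave a gap modulo its prime and almost no gap modulo the others. For each set we plant expensive cycles, and each of them helps to close the gaps of all elements of that set at once. Choosing among the planted cycles is then a covering problem.

Section 3 constructs the cheap cycles. A generating set of a lattice need not contain a basis (cf. Conway and Sloane [2]), so Section 4 shows how to pass from one to the other at small cost. Sections 5 and 6 give the reduction. Our results are asymptotic and concern the linear objective. They make no claim about the product objective, the width, of [14].

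## 2 Integral Cycle Bases and Set Cover

Let $G$ be a connected directed graph with nonnegative arc weights $w$ and cyclomatic number $k$. The *cycle lattice* $\mathcal L(G)$ consists of the integer circulations $z$, and $w(z)=\sum_a w_a|z_a|$. A *cycle* is simple, may use arcs in either direction, and is identified with its signed incidence vector.

**Definition 1 (Three Minima).** *Let $\mathrm{int}(G)$ be the least weight of an* integral cycle basis, *that is, of a basis of $\mathcal L(G)$ consisting of cycles. Let $\mathrm{lat}(G)$ be the least weight of any basis of $\mathcal L(G)$, and $\mathrm{gen}(G)$ the least weight of any generating set.*

Clearly $\mathrm{gen}\le\mathrm{lat}\le\mathrm{int}$. By flow decomposition, $\mathrm{gen}(G)$ is attained by a set of cycles.

**Theorem 1.** *The following statements hold for each of* $\mathrm{int}$, $\mathrm{lat}$ *and* $\mathrm{gen}$, *even on simple graphs with unit weights.*

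1. *Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm approximates the minimum within a constant factor.*
2. *There is $c>0$ such that, unless $\mathcal{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log\log n)})$, no polynomial-time algorithm approximates the minimum within $c\log\log k$ for all large $k$.*

Both parts follow from one reduction.

**Theorem 2.** *Given an integer $g\ge3$ and a 3-CNF formula of size $n$, a randomized algorithm constructs in time $n^{O(\log g)}\exp(2^{O(g)})$ an integer $T\geq 1$ and a connected graph $G$ with nonnegative integer weights such that:*

1. *If the formula is satisfiable, then $\mathrm{int}(G)\le150\,T$ with probability at least $4/5$.*
2. *Otherwise, $\mathrm{gen}(G)\ge(g-2)T$ with probability at least $4/5$.*

*The arcs of weight zero form a simple graph. The size of the probability space is bounded by a function of $g$.*

*Proof of Theorem 1.* Put $Z=k|V(G)|$. Replace each arc of weight $w_a>0$ by a path of $Zw_a$ arcs, and then give every arc weight one. The new graph is simple and has the same cyclomatic number. The two bounds become $151\,TZ$ and $(g-2)TZ$.

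For fixed $g$, we can enumerate the probability space and take a majority vote. Hence an approximation factor below $(g-2)/151$ implies $\mathcal P=\mathcal{NP}$. For the second part take $g=\lfloor c'\log\log n\rfloor$ with a small constant $c'$. The running time is $n^{O(\log\log\log n)}$, and $\log\log k\le2\log\log n$ for large $n$. ∎

We start from the standard set cover reduction.

**Theorem 3 (Lund and Yannakakis [16], with [8, 17, 18]).** *Given $g$ and a 3-CNF formula of size $n$, one can construct in time $n^{O(\log g)}2^{O(g)}$ an integer $M$ and a family $\mathcal A$ of nonempty sets with union $\mathcal U$, with the following properties for some $P_0=2^{O(g)}$. Every set has at most $P_0$ elements, every element lies in at most $P_0$ sets, and $|\mathcal U|\le P_0M$. If the formula is satisfiable, at most $M$ of the sets partition $\mathcal U$. Otherwise every cover has at least $gM$ sets.*

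See also [22, Chapter 29]. The size bounds are read off from the construction. Repeating 3SAT-5 in parallel $O(\log g)$ times gives degrees and alphabets of size $g^{O(1)}$, and each constraint is replaced by a universal set system on $2^{O(g)}$ points.

## 3 Matrices That Single Out One Prime

The *incidence graph* of a $0/1$ matrix joins a row to a column if their entry is one.

**Theorem 4.** *There are absolute constants $\beta_0$ and $C$ with the following property. Let $\beta\ge\beta_0$ and $s\ge2$ be integers, let $p\le\beta$ be prime, and put $K=\beta^C$. In time $\beta^{O(s)}$ one can sample an $N\times n$ matrix $H$ with entries in $\{0,1\}$ and without zero rows such that, with $d=\dim\ker_{\mathbb F_p}H$:*

1. *The incidence graph has maximum degree at most $K$ and girth at least $2s$.*
2. *$n\le N\le Kd$.*
3. *With probability at least $1-1/\beta$, there is a set $J$ of at most $d/\beta$ columns such that the quotient of $\mathbb Z^n$ by the rows of $H$ and the unit vectors of $J$ is a finite $p$-group.*

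Put $m=128^2$. Let $Q$ be the least power of $p$ with $Q\ge\beta^2$, and put
$$D=Q^2,\qquad F=\mathbb F_D,\qquad \kappa=(5Q+1)m .$$
For large $\beta$ we have $10mp\le Q\le\beta^3$, and hence $\kappa+1\le D/p-2$.

**Points and Lines.** For a commutative $F$-algebra $B$, let $\mathbb G(B)$ be the group of $256\times256$ matrices over $B[\theta]/(\theta^s)$ that are congruent to $I$ modulo $\theta$. Identify $B^m$ with the $128\times128$ matrices over $B$, and for $x\in B^m$ put
$$U(x)=\begin{pmatrix}I&\theta x\\0&I\end{pmatrix},\qquad V(x)=\begin{pmatrix}I&0\\ \theta x&I\end{pmatrix}.$$
Both maps turn sums into products.

Consider the matrix indexed by $\lambda,\mu\in\mathbb F_{Q^7}$ with entries $\prod_{i=0}^6(\lambda^{Q^i}-\mu^{Q^i})$. These entries are norms, so they lie in $\mathbb F_Q$ and vanish exactly on the diagonal. Expanding the product shows that the rank is at most $2^7$. We can therefore write the entries as $b_\lambda^{\top}a_\mu$ with $a_\mu,b_\lambda\in\mathbb F_Q^{128}$. Call the $Q^7$ matrices $v=a_\lambda b_\lambda^\top$ *directions*. Each direction satisfies $v^2=0$, whereas a product of directions is nonzero if consecutive factors are distinct.

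The *points* are the elements of $F^m\times\mathbb G(F)$. Their number is $n=D^m\nu$, where $\nu=|\mathbb G(F)|=D^{4m(s-1)}$. For a direction $v$, the matrices $U(uv)$ and $V(u'v)$ commute. Hence
$$u\cdot(x,y)=\bigl(x+uv,\;U(uv)V(u^Qv)\,y\bigr) \tag{1}$$
defines a free action of the additive group of $F$. Its orbits are the *lines* of direction $v$. We parametrize each line by $u\in F$, starting from any one of its points.

**Lemma 1.** *The incidence graph of points and lines has girth at least $2s$.*

*Proof.* A cycle of length $2j$ gives directions $v_1,\dots,v_j$, with consecutive ones distinct, and nonzero $u_i\in F$ such that
$$\prod_{i=1}^j\left(I+\theta\begin{pmatrix}0&u_i\\u_i^Q&0\end{pmatrix}\otimes v_i\right)\equiv I\pmod{\theta^s}.$$
The coefficient of $\theta^j$ is the tensor product of an invertible matrix with $v_1\cdots v_j\ne0$. Thus $j\ge s$. ∎

**A Ring of Functions.** Let $z$ be a $128\times128$ matrix of indeterminates. If $r$ is a power of $p$, the superscript $[r]$ raises all coefficients of a matrix to the $r$-th power and fixes $\theta$. Consider the equation
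$$y^{[D]}=V(z^{[DQ]}-z^{[Q]})\,U(z^{[D]}-z)\,y,\qquad y=I+\sum_{j=1}^{s-1}y_j\theta^j. \tag{2}$$
Let $\mathcal R$ be the $F[z]$-algebra generated by the entries of the $y_j$, subject to (2).

The coefficient of $\theta^j$ in (2) expresses $y_j^{[D]}-y_j$ in terms of $z$ and $y_1,\dots,y_{j-1}$. So $\mathcal R$ is a free $F[z]$-module of rank $\nu$. For each value of $z$ in an algebraically closed field there are exactly $\nu$ distinct solutions. For $z\in F^m$, the solutions are the elements of $\mathbb G(F)$. Thus every $f\in\mathcal R$ defines an $F$-valued function on the points.

Extend the absolute value $|c|=2^{\deg c}$ from $F[z]$ to a complete, algebraically closed, non-archimedean field $\mathbb K$. Evaluation at the $\nu$ solutions $y\in\mathbb G(\mathbb K)$ of (2) embeds $\mathcal R$ in $\mathbb K^\nu$. For real $a\geq 0$, define the $F$-vector space
$$\mathcal R_a=\{f\in\mathcal R:\ |f(y)|\le2^a\text{ for all these solutions }y\}.$$
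The values $f(y)$ are the roots of the characteristic polynomial of multiplication by $f$. For $f\in\mathcal R_a$ this polynomial gives
$$f^\nu+c_1f^{\nu-1}+\dots+c_\nu=0,\qquad c_i\in F[z],\quad\deg c_i\le ia. \tag{3}$$

**Lemma 2.** *If $a<D$, evaluation at the points is injective on $\mathcal R_a$. On each line, an element of $\mathcal R_a$ is a polynomial in $u$ of degree at most $a$.*

*Proof.* Suppose that $f\in\mathcal R_a$ vanishes at all points. Let $\mathfrak m\subset F[z]$ be the maximal ideal of some $x\in F^m$. Since $\mathcal R/\mathfrak m\mathcal R\cong F^\nu$, we have $f\in\mathfrak m\mathcal R$, and so $c_i\in\mathfrak m^i$. A nonzero polynomial that vanishes to order $i$ on all of $F^m$ has degree at least $iD$, by the Schwartz–Zippel lemma with multiplicities [7]. Hence every $c_i$ is zero, all values $f(y)$ are zero, and $f=0$.

Now treat $u$ in (1) as an indeterminate. Since $x^{[D]}=x$ and $v^{[Q]}=v$, the right-hand side of (1) solves (2) over $F[u]$. This gives a homomorphism $\mathcal R\to F[u]$. The image of $f$ satisfies (3) with $z=x+uv$, so its degree is at most $a$. ∎

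The next bound is the reason for the twist by $Q$: the constant $\kappa$ is much smaller than $D$ and does not depend on $s$. The proof uses the contraction property familiar from Cartier operators.

**Lemma 3.** $\dim_F\mathcal R_{\kappa+1}\ge\nu/m!$.

*Proof.* We first extend each solution $y\in\mathbb G(\mathbb K)$ to a power series solution at $z+\xi$, where $\xi$ is a matrix of $m$ new variables. We work with power series over $\mathbb K$ that converge on the polydisc of radius $2^{-5Q}$. They form a complete ring under the multiplicative Gauss norm
$$\Bigl|\sum_\alpha b_\alpha\xi^\alpha\Bigr|=\max_\alpha|b_\alpha|\,2^{-5Q|\alpha|}.$$
The norm of a matrix is the largest norm of a coefficient.

Let $E_i(z)$ be $U(z^{[Q^i]}-z^{[Q^{i+2}]})$ for even $i$, and the same expression with $V$ for odd $i$. Put $W_i(z)=E_0(z)\cdots E_{i-1}(z)$. Equation (2) reads $y=E_0(z)E_1(z)y^{[D]}$, and therefore $y=W_{2j}(z)y^{[D^j]}$. Since $E_i(z+\xi)=E_i(\xi)E_i(z)$, we have
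$$Y_j:=W_{2j}(z+\xi)\,y^{[D^j]}=\prod_{i=0}^{2j-1}\bigl(W_i(z)E_i(\xi)W_i(z)^{-1}\bigr)\cdot y .$$
The matrices $W_i(z)^{\pm1}$ have degree at most $Q^2+\dots+Q^{i+1}\le2Q^{i+1}$, while $|E_i(\xi)-I|\le2^{-5Q^{i+1}}$. So the $i$-th factor differs from $I$ by at most $2^{-Q^{i+1}}$, and the $Y_j$ converge. Their limit has constant term $y$. It solves (2) at $z+\xi$, because $Y_{j+1}=E_0(z+\xi)E_1(z+\xi)Y_j^{[D]}$.

Evaluation at this solution is a ring homomorphism $\Phi$ on $\mathcal R$ with $\Phi(z)=z+\xi$. Let $f\in\mathcal R_a$. Applying $\Phi$ to (3) and using multiplicativity of the norm gives $|\Phi(f)|\le2^a$. Hence the coefficient of $\xi^\alpha$ in $\Phi(f)$ has absolute value at most $2^{a+5Q|\alpha|}$.

By (2), the ring $\mathcal R$ is generated by the entries of $z$ and by $p$-th powers. So we can write
$$f=\sum_{\alpha\in\{0,\dots,p-1\}^m}z^\alpha f_\alpha^{\,p},\qquad f_\alpha\in\mathcal R .$$
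The terms of $\Phi(f)$ with all exponents below $p$ form the polynomial $\sum_\alpha(z+\xi)^\alpha f_\alpha(y)^p$. Substitute $\xi=X-z$ and read off the coefficient of $X^\alpha$. This gives $|f_\alpha(y)|^p\le2^{a+\kappa(p-1)}$ for every solution $y$.

Consequently $f\in\mathcal R_{\kappa+px}$ implies $f_\alpha\in\mathcal R_{\kappa+x}$. Since the $f_\alpha$ determine $f$, counting elements and iterating yields
$$\dim\mathcal R_{\kappa+p^j}\le p^{jm}\dim\mathcal R_{\kappa+1}.$$
On the other hand, multiplying a fixed $F[z]$-basis of $\mathcal R$ by monomials shows that $\dim\mathcal R_a\ge(1-o(1))\,\nu a^m/m!$ as $a\to\infty$. Now let $j\to\infty$. ∎

**Choosing the Rows.** Each line is an affine space over $\mathbb F_p$. It has at most $2D$ affine hyperplanes, each with $D/p$ points.

*Proof of Theorem 4.* The columns are the points. Take $2D^3\le Q^7$ directions. In each line of these directions, independently choose a uniformly random affine hyperplane, and make its indicator vector a row. Then $N=2D^2n$, and Lemma 1 gives the first assertion.

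For an affine hyperplane $B\subset F$, the polynomial $\prod_{u\in B}(X-u)$ has a nonzero constant derivative. By Lagrange interpolation, every polynomial of degree at most $D/p-2$ sums to zero over $B$. By Lemmas 2 and 3, the kernel of $H$ over $F$ has dimension at least $\nu/m!$. The dimension over $\mathbb F_p$ is the same. So $d\ge n/(m!D^m)$, which gives the second assertion.

Now work over a field of characteristic other than $p$. Suppose that a function on a line sums to zero on all affine hyperplanes. Its total sum is then zero. Adding up the hyperplanes through one point gives $D/p$ times the value at that point, plus a multiple of the total sum. So the function is zero.

Add the rows of one direction one at a time. Let $\delta$ and $\delta'$ be the dimensions of the kernel before and after this direction. Call a line *active* if, when its turn comes, the current kernel does not vanish on it. An active line lowers the dimension with probability at least $1/(2D)$. The final kernel is supported on the active lines, so there are at least $\delta'/D$ of them. Thus
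$$\delta-\mathbb E\delta'\ge\mathbb E\delta'/(2D^2).$$
It follows that $D^3$ directions multiply the expected dimension by at most $\exp(-D/4)$. This remains true in the presence of additional fixed rows.

Apply this over $\mathbb Q$ to the first $D^3$ directions. Then add one unit vector for each remaining dimension of the kernel, so that the quotient of $\mathbb Z^n$ becomes finite. By Hadamard's inequality its order is at most $D^n$. The dimensions $\delta_q$ of the kernels modulo the primes $q\ne p$ therefore satisfy $\sum_q\delta_q\le n\log_2D$.

Apply the estimate to each such $q$ and the last $D^3$ directions. Afterwards, as long as some $\delta_q$ with $q\neq p$ is positive, add a unit vector that lowers it. The final quotient is a finite $p$-group. The expected number of unit vectors used is at most
$$n(1+\log_2D)\exp(-D/4)\le \frac{n}{m!\,D^m\beta^2}$$
for large $\beta$. Markov's inequality gives the third assertion. ∎

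## 4 From Generating Sets to Bases

A set of vectors in $\mathbb Z^n$ is *primitive* if it is part of a basis. We first show that sparse random sums of generators extend a primitive set almost to a basis.

**Lemma 4.** *Let $h$ exceed a suitable absolute constant, and let $N\ge\max\{n,10h\}$. Suppose that a primitive set $S_0$ and vectors $v_1,\dots,v_N$ together generate $\mathbb Z^n$, and that all these vectors have $\ell_1$-norm at most $h$. Form $5N$ random sums, each of which contains each $v_i$ independently with probability $h/N$. Then there are sets $S$ and $R$ such that:*

1. *$S$ is primitive and consists of $S_0$ and some of the sums.*
2. *$R$ consists of sums and unit vectors, and $S\cup R$ generates $\mathbb Z^n$.*
3. *$\mathbb E|R|\le5Nh^{-1/3}$.*

*Proof.* Put $\pi=h/N$, $\gamma=h^{-1/2}$ and $\lambda=\log_2(2h^2)$. Call a sum *small* if it has at most $2h$ terms. An $n\times n$ determinant formed from small sums, given vectors and unit vectors has absolute value at most $2^{N\lambda}$.

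Start with $S=S_0$ and inspect the first $4N$ sums in order. As long as $\Lambda=\mathbb Z^n/\langle S\rangle$ has rank $\delta>\gamma N$, add the current sum $x$ to $S$ if it is small and primitive in $\Lambda$. We claim that this happens with probability at least $1/2$.

Choose an index set $I$ of size $\delta$ such that the $v_i$, $i\in I$, are independent in $\Lambda$. Let $\delta-\delta_q$ be their rank in $\Lambda/q\Lambda$. The determinant bound gives $\sum_q\delta_q\le N\lambda$. Call a prime $q$ *heavy* if $\delta_q>\delta/2$. There are at most $2\lambda/\gamma$ heavy primes. For each prime $q$, some $\delta$ of the vectors $v_1,\dots,v_N$ form a basis of $\Lambda/q\Lambda$. Conditioning on all other terms shows that
$$\Pr[x\in q\Lambda]\le(1-\pi)^\delta\le\exp(-\gamma h).$$

For the remaining primes, write $x=x'+\sum_{i\in I'}v_i$, where $I'\subseteq I$ and $x'$ collects the terms outside $I$. Condition on those terms. We may assume that $x'$ is small.

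- If $x'=0$ in $\Lambda$, let $\Delta$ be the determinant of $(v_i)_{i\in I}$ in $\Lambda$.
- Otherwise choose $i_0\in I$ such that replacing $v_{i_0}$ by $x'$ gives a nonzero determinant, and let $\Delta$ be that determinant.

Discard the events $I'=\emptyset$ and, in the second case, $i_0\in I'$. Then substituting $x$ for a suitable $v_i$ gives the determinant $\pm\Delta$. So every prime that divides $x$ in $\Lambda$ is among the at most $N\lambda$ prime divisors of $\Delta$.

Let $q$ be such a divisor which is not heavy. Choose $I_q\subseteq I$ of size $\delta-\delta_q$ that is independent modulo $q$. The condition $x\in q\Lambda$ determines $I'\cap I_q$ from $I'\setminus I_q$. The latter set is nonempty with probability at most $\delta_q\pi$. If it is empty, then $I'$ must be one particular nonempty subset of $I_q$. Hence
$$\Pr[I'\ne\emptyset,\ x\in q\Lambda]\le(\delta_q+2)\,\pi\,(1-\pi)^{\delta/2}.$$
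The sum over these primes is at most $3\lambda h\exp(-\gamma h/2)$. By Chebyshev's inequality, $x$ fails to be small with probability at most $1/h$. The total failure probability is thus at most
$$\frac1h+\pi+\Bigl(1+\frac{2\lambda}\gamma\Bigr)\exp(-\gamma h)+3\lambda h\exp(-\gamma h/2)\le\frac12 ,$$
which proves the claim.

Except with probability $\exp(-N/2)$, the rank is at most $\gamma N$ after $4N$ steps. In the exceptional case let $R$ consist of all unit vectors. Otherwise put at most $\gamma N$ unit vectors into $R$ so that $\mathbb Z^n/\langle S\cup R\rangle$ is finite. Its dimensions $\varepsilon_q$ modulo the primes satisfy $\varepsilon_q\le\gamma N$ and $\sum_q\varepsilon_q\le N\lambda$.

Add the next $\lceil Nh^{-1/3}\rceil$ sums to $R$. Each of them lowers $\varepsilon_q$ with probability at least $1-(1-\pi)^{\varepsilon_q}\ge\varepsilon_q/(2\gamma N)$. Afterwards
$$\mathbb E\sum_q\varepsilon_q\le N\lambda\exp(-h^{1/6}/2)\le Nh^{-1/3}.$$
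At most $\sum_q\varepsilon_q$ further unit vectors make the quotient trivial. Adding up the contributions gives the bound on $\mathbb E|R|$. ∎

The remainder $R$ can be absorbed with the help of extra coordinates.

**Lemma 5.** *Let $S$ and $R=\{r_1,\dots,r_j\}$ be sets of $0/1$ vectors such that $S$ is primitive and $S\cup R$ generates $\mathbb Z^n$. Let $L$ be at least a suitable fixed polynomial in $n+j$, and let $z_1,\dots,z_L$ be the unit vectors of $\mathbb Z^L$. Then $\mathbb Z^n\oplus\mathbb Z^L$ has a basis consisting of $S$, the vectors $r_i+z_i$, and vectors in $\{0,\pm1\}^L$.*

*Proof.* The quotient $\mathbb Z^n/\langle S\rangle$ is free and generated by $R$. By the polynomial bounds for the Smith normal form [11], it has a basis consisting of $n-|S|$ integer combinations of $R$ with coefficients of polynomial bit length.

Compute the same combinations of $z_1,\dots,z_j$ by a straight-line program of polynomial length. Each instruction has the form $z_i:=0$, $z_i:=z_a$, or $z_i:=z_a\pm z_b$ with distinct $a,b<i$. Pad the program so that it defines every $z_i$ with $j<i\le L$.

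Take $S$, the vectors $r_i+z_i$, the difference of the two sides of each instruction, and the unit vectors of the $n-|S|$ outputs. These are $n+L$ vectors. Modulo them we have $z_i=-r_i$ for $i\le j$, so the chosen basis of $\mathbb Z^n/\langle S\rangle$ vanishes. Hence $\mathbb Z^n$ vanishes, and then so does every $z_i$. A generating set whose size equals the rank is a basis. ∎

## 5 Construction of the Graph

Take an instance from Theorem 3, with $P_0$ above a suitable absolute constant. Replace each element by $2P_0^2$ *duplicates* that lie in the same sets. From now on, an element means a duplicate unless we call it original.

Greedily assign to each element $j$ one of the first $2P_0^4$ primes $p_j$, so that the elements of any one set receive distinct primes. Let $P$ be the largest prime on this list. Then $P=2^{O(g)}$. Every set has between $3$ and $P$ elements, every element lies in at most $P$ sets, and there are at most $PM$ elements. With $C$ from Theorem 4, put
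$$\beta=P^2,\qquad K=\beta^C,\qquad h=(5P^2K)^3,\qquad \ell=2h^{10},\qquad t=P\ell .$$

Apply Theorem 4 once for each prime $p\le P$, with $s=5t$. Let $d$ be the product of the resulting kernel dimensions and $h^{C't}$, where $C'$ is a sufficiently large constant. Then $d\le\exp(P^{O(1)})$.

Give each element $j$ its own matrix $H_j$. It is a direct sum of copies of the matrix for $p_j$, with as many copies as are needed to make the kernel modulo $p_j$ have dimension $d$. Choose *designated* columns $x_{j,1},\dots,x_{j,d}$ such that restriction to these columns maps this kernel isomorphically onto $\mathbb F_{p_j}^d$.

For a set $A\in\mathcal A$, let $N_A$ be the total number of rows of the matrices $H_j$ with $j\in A$. Then $d\le N_A\le PKd\le hd$.

**Tuples and Bundles.** For each set $A$ we make the following independent random choices.

1. For each $j\in A$, choose a uniformly random permutation $\sigma_{A,j}$ of $\{1,\dots,d\}$. The $i$-th *tuple* of $A$ is the set of columns $\{x_{j,\sigma_{A,j}(i)}:j\in A\}$.
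2. Choose $5N_A$ *bundles*. Each bundle contains each of the $N_A$ rows independently with probability $h/N_A$.

The *vector* of a tuple is its indicator vector, and the vector of a bundle is the sum of its rows.

We reuse randomness as follows. Color the sets with $\exp(P^{O(1)})$ colors. Sets of the same color must have the same set of primes, and must be at distance more than $9t$ in the incidence graph of sets and elements. Greedy coloring achieves this. Sets of the same color make identical choices, and different colors are independent. The size of the probability space is then bounded in terms of $g$.

Let $\mathcal N$ be the graph whose nodes are the columns, rows, tuples and bundles, with an edge for each containment. The *load* of a bundle is the sum, over its rows, of the number of bundles containing that row. First delete all empty bundles and all bundles of load above $h^8$. Then delete all tuples and bundles that lie on a cycle of length at most $9t$. By Theorem 4, what remains of $\mathcal N$ has girth above $9t$.

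**Lemma 6.** *For each set $A$, the vectors of its deleted tuples and bundles have expected total $\ell_1$-norm at most $d/P$.*

*Proof.* The expected number of pairs of a bundle of $A$ and a row in it is $5N_Ah\le5h^2d$. Each pair contributes at most $h$ to the norm. Conditioned on the presence of such a pair, the bundle has expected load at most $(1+h)(1+5Ph)\le12h^3$. By Markov's inequality, the first deletion costs at most $60d/h^2\le d/(2P)$ in expectation.

Call an edge of $\mathcal N$ *random* if it meets a tuple or a bundle. Each node has at most $h$ nonrandom neighbors and at most $5h^2d$ possible random neighbors. Fix a tuple or bundle. The number of possible cycles through it with length at most $9t$ and exactly $r$ random edges is at most $h^{O(t)}d^{r-1}$, because the closing edge is random and leaves no choice.

Distinct sets that contribute to such a cycle have distinct colors. So the cycle is present with probability at most $(h/d)^r$. The fixed node therefore lies on a short cycle with probability at most $h^{O(t)}/d$. The set $A$ has at most $6hd$ tuples and bundles, and after the first deletion each has norm at most $h^9$. The second deletion costs $h^{O(t)}\le d/(2P)$ in expectation, by the choice of $C'$. ∎

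**The Chamber.** We now build a graph $G_0$. It has one *data arc* for each column, and these arcs are pairwise vertex-disjoint. All other arcs are called *links*.

1. For each row and each surviving tuple, order its columns. Add a new link from the head of each data arc to the tail of the next one, cyclically. This gives a *row cycle* or a *planted cycle*, respectively.
2. For each surviving bundle, order its rows. Add a new link from the head of the last data arc of each row to the tail of the first data arc of the next row, cyclically. Together with the row cycles, each without its closing link, these links form the *bundle cycle*.

Bundle cycles are simple, because two rows of a surviving bundle share no column. In each planted cycle, three links are declared *long* and receive weight $\ell$. They are pairwise vertex-disjoint. All other arcs receive weight one. The graph $G_0$ has at most $2hdM$ vertices and maximum degree at most $t$.

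**Lemma 7.** *Let $G'$ be the subgraph of $G_0$ induced by the vertices within $t$ arcs of a given vertex. Every circulation in $G'$ is an integer combination of row, bundle and planted cycles of $G_0$.*

*Proof.* Map $G_0$ to the pruned graph $\mathcal N$ by contracting each data arc to its column. A link of a row or tuple $r$ from column $x$ to column $x'$ becomes the walk $x,r,x'$. A link of a bundle $B$ from row $r$ to row $r'$ becomes the walk $x,r,B,r',x'$.

The image of $G'$ lies in a ball of radius $4t+2$, which contains no cycle. So a circulation $z$ in $G'$ maps to zero. Row, bundle and planted cycles map to zero as well.

The edges of $\mathcal N$ at a bundle show that $z$ has the same value on all links added for that bundle. Subtract the corresponding multiple of each bundle cycle. Now the edges at a row or tuple show that its links have equal values, and we subtract again. The remaining circulation is supported on the data arcs, which form a matching. Hence it is zero. ∎

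**Gluing Copies of the Chamber.** The links form many long cycles, and a basis must account for them. We make their cost negligible by sharing each link among many copies of $G_0$.

A *mirror* is a single vertex of $G_0$ or the set of the two ends of a link. Let $W$ be the right-angled Coxeter group with generators $(\mu,i)$, where $\mu$ is a mirror and $1\le i\le t$. The generators are involutions, and two of them commute if and only if their mirrors intersect. We define the following subgroups.

- For a vertex $v$, the group $W_v$ is generated by all $(\mu,i)$ with $v\in\mu$.
- For a link $a$ with ends $\mu$, the group $W_a$ is generated by the $t$ elements $(\mu,i)$.
- For a data arc $a$, the group $W_a$ is trivial.

All of them are elementary abelian $2$-groups.

We use four standard facts on right-angled Coxeter groups [4]. A subset of the generators generates the Coxeter group with the induced relations. Each coset of such a subgroup has a unique shortest element, which is the only element of the coset that no generator of the subgroup shortens. The generators that shorten a given element on the right commute pairwise. Finally, the Tits representation is faithful; in it each generator is an integer matrix whose columns have $\ell_1$-norm at most $3$, and the dimension is the number of generators.

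**Lemma 8.** *One can construct a group $\Omega$ of order at most $\exp(t^{O(1)})$ and a homomorphism $\rho:W\to\Omega$ with the following property. If $v_1,\dots,v_j$ is a walk in $G_0$ with $j\le t$, and $a_i\in W_{v_i}$, then $\rho(a_1\cdots a_j)=1$ implies $a_1\cdots a_j=1$.*

*Proof.* Label the vertices with integers up to $t^{2t+1}$ so that vertices within $2t$ arcs of each other have distinct labels. For a modulus $b$, define $W^{(b)}$ like $W$, using all subsets of $\mathbb Z/b\mathbb Z$ of size one or two as mirrors. Reducing labels modulo $b$ gives a homomorphism $W\to W^{(b)}$. Compose it with the Tits representation modulo $3^{2t^3+1}$. Let $\rho$ be the product of these maps over all $b\le b_0$, where $b_0=t^{O(1)}$ is sufficiently large, and let $\Omega$ be the product of the general linear groups involved.

The product $a_1\cdots a_j$ has length at most $2t^3$. Its mirrors involve at most $t(t+1)$ vertices, whose labels are distinct. The product of the differences of these labels has absolute value at most $2^{t^{O(1)}}$, whereas $\mathrm{lcm}(1,\dots,b_0)\ge2^{b_0-1}$. So the labels stay distinct modulo some $b\le b_0$.

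For this $b$, the map to $W^{(b)}$ is injective on the subgroup generated by the generators involved. A nontrivial product thus gives an integer matrix other than $I$, with entries of absolute value at most $3^{2t^3}$. It differs from $I$ modulo $3^{2t^3+1}$. ∎

Define $G_1$ by taking one copy $\omega G_0$ for each $\omega\in\Omega$. For each vertex or arc $x$ of $G_0$, identify $\omega x$ with $\omega'x$ whenever $\omega^{-1}\omega'\in\rho(W_x)$. Each copy of $G_0$ embeds in $G_1$ and keeps its own data arcs. By Lemma 8, each vertex and each link of $G_0$ has at most $|\Omega|/2^t$ distinct copies.

**The Hub.** Finally, add a complete graph with arcs of weight zero. Its vertices are $o_1$, $o_2$ and the ends of a matching $z_1,\dots,z_L$. Here $L$ is a polynomial in $|\Omega|$ and the size of $G_0$, large enough for Lemma 5. Join both $o_1$ and $o_2$ to every vertex of $G_1$ by arcs of weight $t$. This is the graph $G$. We put
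$$T=Md\ell\,|\Omega| .$$
The construction takes time $n^{O(\log g)}\exp(2^{O(g)})$.

## 6 Analysis of the Reduction

**Unsatisfiable Formulas.** We show that a generating set of $\mathcal L(G)$ yields a cover of the designated columns by tuples, and that such covers are large.

**Lemma 9.** *If the formula is unsatisfiable, then with probability at least $9/10$, covering all designated columns needs at least $(g-2)Md$ tuples. This holds even if deleted tuples are allowed.*

*Proof.* Describe a choice of tuples by index sets $X_A\subseteq\{1,\dots,d\}$, and put $\xi_A=|X_A|/d$. Call an original element $u$ *bad* if some choice covers the designated columns of all its duplicates although $\prod_{A\ni u}(1-\xi_A)>1/P_0$.

Fix sets $X_A$, $A\ni u$, that satisfy this inequality, and fix a duplicate $j$ of $u$. The sets $\sigma_{A,j}(X_A)$ are independent and uniformly distributed, given their sizes. Suppose that they instead contained each index independently with probability $\xi_A$. Then they would cover all indices with probability at most $\exp(-d/P_0)$, and each would have the prescribed size with probability at least $1/(d+1)$. So the true probability of covering is at most
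$$(d+1)^{P_0}\exp(-d/P_0)\le\exp(-d/(2P_0)).$$
The $2P_0^2$ duplicates are independent, and there are at most $2^{dP_0}$ choices of the $X_A$. Hence $u$ is bad with probability at most $2^{dP_0}\exp(-dP_0)\le1/(10P_0)$. With probability at least $9/10$, at most $M$ original elements are bad.

In that case take any cover by tuples. Select each $A$ independently with probability $\xi_A$, and add one set for each original element left uncovered. This is a cover of $\mathcal U$ of expected size at most $\sum_A\xi_A+|\mathcal U|/P_0+M$. Thus $\sum_A\xi_A\ge(g-2)M$. ∎

**Lemma 10.** *A cycle $Z$ of $G_1$ with $w(Z)<t$ is an integer combination of copies of row cycles, copies of bundle cycles, and at most $w(Z)/\ell$ copies of planted cycles.*

*Proof.* Define $\widetilde G$ like $G_1$, with $W$ in place of $\Omega$ and the identity in place of $\rho$. The cycle $Z$ has $j<t$ arcs. Choose a copy $\omega_iG_0$ containing its $i$-th arc. If the $i$-th arc meets the next one in a copy of the vertex $v_i$, then $\omega_{i+1}=\omega_i\rho(a_i)$ for some $a_i\in W_{v_i}$, with indices taken cyclically. Lemma 8 gives $a_1\cdots a_j=1$. So $Z$ is the image of a closed walk $\widetilde Z$ of the same weight under the map $\widetilde G\to G_1$, $ux\mapsto\omega_1\rho(u)x$.

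Let $G'$ be the subgraph of Lemma 7 around $v_1$. Let $W'$ be generated by the generators whose mirrors lie in $G'$. Then $\widetilde Z$ lies in the union of the copies $uG'$ with $u\in W'$. Add these copies in order of nondecreasing length of $u$.

Let $u\ne1$. By the fact on shortest coset elements, $uG'$ meets the earlier copies exactly in those mirrors, together with their links, that have a generator shortening $u$. These generators commute, so their mirrors intersect pairwise. The intersection is therefore nonempty and connected. When two connected graphs meet in a connected subgraph, the cycle lattice of their union is the sum of their cycle lattices. By induction and Lemma 7, the circulation of $\widetilde Z$ is a finite integer combination of copies of row, bundle and planted cycles.

Fix a planted cycle $Y$ with long links $b_1,b_2,b_3$. Let $\mathcal W_Y$ be the set of all $u$ for which $uY$ has a nonzero coefficient. Form a bipartite graph by joining each $u\in\mathcal W_Y$ to the three cosets $uW_{b_i}$. The links $b_i$ are pairwise vertex-disjoint, so the groups $W_{b_i}$ generate their free product. Hence this graph is a forest.

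Every $u\in\mathcal W_Y$ has degree three, so at least $|\mathcal W_Y|$ cosets are leaves. Each leaf is a long link of $\widetilde G$ that occurs in exactly one term of the combination. It must therefore be traversed by $\widetilde Z$. This gives $\ell\sum_Y|\mathcal W_Y|\le w(Z)$. Now map the combination to $G_1$. ∎

**Proposition 1.** *If the conclusion of Lemma 9 holds, then $\mathrm{gen}(G)\ge(g-2)T$.*

*Proof.* Let $\mathcal C$ be a generating set of cycles. Call a cycle *short* if its weight is below $t$. Let $w_1$ be the total weight of the short cycles in $\mathcal C$, and $w_2$ that of the others. A short cycle lies in $G_1$ or in the hub. Apply Lemma 10 to those in $G_1$, and mark the copies of planted cycles that occur. At most $w_1/\ell$ copies are marked.

Call a copy $\omega x_{j,i}$ of a designated data arc *uncovered* if it lies on no marked cycle. For such an arc, take the kernel vector of $H_j$ modulo $p_j$ that is one on $x_{j,i}$ and zero on the other designated columns. Place it on the data arcs of $\omega G_0$ and extend it by zero. This defines a homomorphism $\mathcal L(G)\to\mathbb F_{p_j}$. It vanishes on all copies of row and bundle cycles, on all marked cycles, and on the hub. So it vanishes on all short cycles of $\mathcal C$.

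For a fixed prime these homomorphisms are linearly independent, as one sees on the triangles formed by $o_1$ and a designated arc. Since $\mathcal C$ spans modulo that prime, their number is at most the number of cycles in $\mathcal C$ that are not short. This number is at most $w_2/t$. Over all primes, at most $Pw_2/t=w_2/\ell$ arcs are uncovered.

In each copy $\omega G_0$, take the marked tuples and one further tuple for each uncovered arc. They cover all designated columns. Summing Lemma 9 over $\omega$ gives $(w_1+w_2)/\ell\ge(g-2)Md|\Omega|$. ∎

**Satisfiable Formulas.** Here we must produce an integral basis that consists of simple cycles.

**Proposition 2.** *If the formula is satisfiable, then $\mathrm{int}(G)\le150\,T$ with probability at least $4/5$.*

*Proof.* With probability at least $1-P/\beta\ge9/10$, the third assertion of Theorem 4 holds for all primes. Fix matrices for which it does. Each $H_j$ then has a set $J_j$ of at most $d/\beta$ columns as in that assertion. We show that $\mathbb E\,\mathrm{int}(G)\le15T$, and Markov's inequality completes the proof.

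Fix a partition of the elements into at most $M$ sets, and let $A$ be one of them. Consider the integer lattice on the columns of the matrices $H_j$, $j\in A$. Modulo the rows and the unit vectors of the $J_j$, it becomes a direct sum of finite $p_j$-groups. The $j$-th summand is generated by the designated columns, because a homomorphism from it to $\mathbb F_{p_j}$ is a kernel vector of $H_j$.

The primes in $A$ are distinct. In this quotient, each component of a tuple vector is therefore a multiple of that vector. Every designated column lies in a tuple of $A$. So the rows, the unit vectors of the $J_j$ and the $d$ tuple vectors generate the lattice.

Let $S_0$ consist of these unit vectors and of the tuple vectors that are not supported inside $\bigcup_jJ_j$. This set is primitive, because the tuples of $A$ are disjoint. Apply Lemma 4, with the bundles of $A$ as the random sums, to obtain $S_A$ and $R_A$. Then make two changes.

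1. Move the unit vectors of the $J_j$ from $S_A$ to $R_A$.
2. Remove the vector of every deleted tuple or bundle from both sets, and add the unit vectors of its support to $R_A$.

The set $S_A$ is still primitive, and $S_A\cup R_A$ still generates. By Lemmas 4 and 6,
$$\mathbb E|R_A|\le\frac{Pd}\beta+5N_Ah^{-1/3}+\frac dP\le\frac{3d}P .$$

The *data vector* of a path or cycle is its restriction to the data arcs and the matching arcs $z_i$. Each member of $S_A$ is the data vector of a planted cycle or a bundle cycle. These cycles have total weight at most
$$d(3\ell+2P)+N_A\cdot2h^9\le5d\ell .$$
Each member of $R_A$ is the data vector of a path of weight at most $t$, namely a single data arc or a bundle cycle without one link.

Let $S$ and $R=\{r_1,r_2,\dots\}$ be the unions of these sets over all $A$ in the partition and all copies $\omega G_0$. Lemma 5 gives a basis of the lattice of all integer vectors on the data arcs and matching arcs. Each of its members is the data vector of a simple cycle of $G$:

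- For a member of $S$, use its planted cycle or bundle cycle.
- For $r_i+z_i$, go from $o_1$ along the path of $r_i$ to $o_2$, and return to $o_1$ through $z_i$. This cycle has weight at most $3t$.
- For a vector in $\{0,\pm1\}^L$, start at $o_1$ and traverse the required matching arcs in the required directions, staying in the hub. This cycle has weight zero.

The expected total weight of these cycles is at most $M|\Omega|\,(5d\ell+3t\cdot3d/P)=14T$.

The circulations with zero data vector form the cycle lattice of the graph obtained by deleting all data arcs and matching arcs. In that graph, the star at $o_1$ is a spanning tree. Adding its fundamental cycles therefore completes our cycles to a basis of $\mathcal L(G)$.

Only the links and the arcs from $o_2$ to $G_1$ give fundamental cycles of positive weight, and each of these has weight at most $3t$. The graph $G_0$ has at most $2thdM$ vertices and links in total. So the added weight is at most
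$$3t\cdot2thdM\cdot|\Omega|/2^t\le T .$$
Hence $\mathbb E\,\mathrm{int}(G)\le15T$. ∎

Lemma 9 and Propositions 1 and 2 prove Theorem 2, and with it Theorem 1.

## 7 Conclusions

Liebchen introduced the question in the hope of finding a class of cycle bases that can express periodic timetabling and is also easy to optimize over. Unless $\mathcal P=\mathcal{NP}$, the integral cycle bases are not such a class, even if a constant factor is conceded. Admitting arbitrary circulations or redundant generators does not change this.

Several questions remain. There is a wide gap between our conditional lower bound of order $\log\log k$ and the logarithmic approximation that follows from [20]. Our reduction uses only primes of size polylogarithmic in $k$, because the overhead in Theorem 4 is polynomial in $p$. It would be interesting to know whether this overhead is necessary. We also leave open whether the second part of Theorem 1 holds under $\mathcal P\ne\mathcal{NP}$ alone. The label cover instances of Dinur and Steurer [5] are a natural starting point for that question.
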